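# The Correlation Gap of the ℓ-fold Union of an Intersection of Matroids

Claude

*Autonomous unpublished manuscript*

## Abstract

The ℓ-fold union $\mathcal F^\ell$ of an independence system $\mathcal F$ consists of the sets that can be covered by ℓ members of $\mathcal F$. Chekuri, Song and Zhang [CSZ24] showed that the ℓ-fold union of any matroid has correlation gap $1-O(1/\sqrt\ell)$. Hence, for fixed $k$, the gap of an intersection of $k$ such unions also tends to 1.

We ask what happens when one intersects first and takes the union afterwards. For every $k\ge2$ and every ℓ we construct $k$ partition matroids whose intersection has an ℓ-fold union with correlation gap $O(\log k/k)$. The constant does not depend on ℓ, and the bound is tight up to the factor $\log k$. For three partition matroids and every $\ell\ge4$, we show that the weighted gap can be below an absolute constant $1-\delta$, on a ground set of size only $\ell^{O(\log\log\ell)}$. Both bounds hold at points of the integer hull, and they limit all contention resolution schemes.

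## 1 Introduction

This paper asks whether taking an ℓ-fold union makes an intersection of matroids easier to round. We first fix terminology. An *independence system* on a finite ground set $N$ is a non-empty down-closed family $\mathcal F\subseteq2^N$. We identify a matroid with its family of independent sets, so $\mathcal M_1\cap\dots\cap\mathcal M_k$ is the family of common independent sets. A *partition matroid* is given by a partition of $N$ into classes, and a set is independent if it has at most one element in each class. We write $\mathcal P(\mathcal F)=\operatorname{conv}\{\mathbf 1_I:I\in\mathcal F\}$ for the integer hull of $\mathcal F$.

**Correlation gap:** For $\mathbf x\in[0,1]^N$, let $R(\mathbf x)$ contain each element $e$ independently with probability $x_e$. The correlation gap [ADSY10] measures how much of the value of $\mathbf x$ can be recovered from this sample.

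**Definition 1.** *The correlation gap of an independence system $\mathcal F$ is*
$$\kappa(\mathcal F)=\inf\frac{\mathbf E\big[\max\{w(I):I\subseteq R(\mathbf x),\ I\in\mathcal F\}\big]}{\mathbf w\cdot\mathbf x},$$
*where the infimum is over $\mathbf x\in\mathcal P(\mathcal F)$ and $\mathbf w\ge0$ with $\mathbf w\cdot\mathbf x>0$.*

A *$c$-balanced contention resolution (CR) scheme* selects a member of $\mathcal F$ inside $R(\mathbf x)$ so that each $e$ is selected with probability at least $cx_e$. The best balance achievable on $\mathcal P(\mathcal F)$ equals $\kappa(\mathcal F)$ [CVZ14]. An intersection of $k$ matroids has a $\frac1{k+1}$-balanced scheme [AW18], and this was recently improved to $\frac{1-e^{-k}}k$ [MNV26].

**ℓ-fold union of an intersection:** Chekuri, Song and Zhang [CSZ24] proposed the ℓ-fold union as a way of loosening a matroid constraint. The operation makes sense for any independence system.

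**Definition 2.** *The ℓ-fold union of $\mathcal F$ is $\mathcal F^\ell=\{I_1\cup\dots\cup I_\ell:I_1,\dots,I_\ell\in\mathcal F\}$.*

They proved that $\kappa(\mathcal M^\ell)\ge1-\ell^\ell e^{-\ell}/\ell!$ for every matroid $\mathcal M$, and Alon et al. [AGP+25] gave an online scheme whose balance also tends to 1. Running one scheme per matroid and intersecting the outputs gives
$$\kappa(\mathcal M_1^\ell\cap\dots\cap\mathcal M_k^\ell)\ \ge\ 1-\frac{k}{\sqrt{2\pi\ell}}.\tag{1}$$
Our question is whether the gap of $(\mathcal M_1\cap\dots\cap\mathcal M_k)^\ell$ also tends to 1 for fixed $k$, uniformly over the matroids. To our knowledge this has not been considered before.

The evidence for $k=2$ is encouraging. For two partition matroids the two systems coincide, by Kőnig's edge-coloring theorem. For two arbitrary matroids on $n$ elements with $\ell/\log n\to\infty$, the results of Arndt et al. [AMP+26] cover every member of $\mathcal M_1^\ell\cap\mathcal M_2^\ell$ by $(1+o(1))\ell$ common independent sets. Keeping the heaviest ℓ of these and using (1) gives a gap of $1-o(1)$.

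**Main results:** The answer is negative. In the worst case, no value of ℓ improves on the guarantee for $\ell=1$ by more than a factor $O(\log k)$.

**Theorem 1.1.** *For all integers $k\ge2$ and $\ell\ge1$ there are $k$ partition matroids whose intersection $\mathcal F$ satisfies*
$$\kappa(\mathcal F^\ell)=O\Big(\frac{\log k}{k}\Big).$$
*The implied constant is absolute, and the bound holds with unit weights. Conversely, $\kappa(\mathcal F^\ell)\ge\frac1{k+1}$ for every intersection $\mathcal F$ of $k$ matroids.*

The ground set in Theorem 1.1 is exponentially large in ℓ, and the upper bound is informative only for large $k$. Our second result shows that convergence to 1 already fails for three matroids. It fails even when ℓ exceeds every power of $\log|N|$.

**Theorem 1.2.** *There is an absolute constant $\delta>0$ with the following property. For every $\ell\ge4$ there are three partition matroids on $\ell^{O(\log\log\ell)}$ elements whose intersection $\mathcal F$ satisfies $\kappa(\mathcal F^\ell)\le1-\delta$. The example uses two distinct weights.*

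**Motivation and earlier constructions:** Suppose $\mathcal F$ describes the sets of requests that can be served together. Then $\mathcal F^\ell$ describes what can be served in ℓ rounds, whereas $\bigcap_i\mathcal M_i^\ell$ only bounds the total load on each resource. Large capacities are known to help in sparse packing problems [BKNS12]. Our theorems show that many rounds need not help in the same way. No integrality gap is involved, since our fractional points are averages of feasible ℓ-round schedules.

One simple system is not loosened by taking unions. It has $L\gg\ell$ large disjoint groups, and a feasible set must lie within one group. The point with all coordinates $\ell/L$ is an average of unions of ℓ groups, but its sample contains only a small part of every group.

This system underlies lower bounds for online selection [BIK07], and its representations by matroids give the lower bounds for matroid intersection prophet inequalities in [KW12, SVW23, FPT26]. However, an exact representation needs at least $\log_2L$ partition matroids, even for groups of size two [LNP80]. Such constructions therefore force $k$ to grow with ℓ. Our main technical result is that an approximate representation needs a number of matroids that does not depend on $L$.

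**Theorem 1.3.** *Let $0<\varepsilon<1/2$ and $L\ge2$. There are $O(\varepsilon^{-1}\log\varepsilon^{-1})$ partition matroids, and a partition of their ground set into groups $E_1,\dots,E_L$ of a common size $s\ge L/\varepsilon$, such that:*

1. *every group is a common independent set;*
2. *for every common independent set $J$ there is $\omega\in[L]$ with $|J\setminus E_\omega|\le\varepsilon s$.*

The proof of Theorem 1.3 is self-contained. It borrows two ideas from hardness of approximation: the disjointness graph on the biased cube [DS05], and its random sparsification [AKS11]. Our elements are pairs of subsets of $[L]$ that share exactly one coordinate. We sample entire cliques of the disjointness graph, which keeps the number of matroids nearly linear in $1/\varepsilon$.

The proof of Theorem 1.2 is separate. It combines Ruzsa–Szemerédi graphs [FLN+02] and PCPs of proximity [BGH+06, DR06, Din07] with the classical gadgets for three-dimensional matching [GJ79].

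## 2 Preliminaries

Taking unions never makes the gap worse. Together with [AW18], the next lemma gives the lower bound in Theorem 1.1.

**Lemma 2.1.** *For every independence system $\mathcal F$ and every $\ell\ge1$, $\kappa(\mathcal F^\ell)\ge\kappa(\mathcal F)$.*

*Proof.* Each member of $\mathcal F^\ell$ is a disjoint union of ℓ members of $\mathcal F$. Hence $\mathbf x\in\mathcal P(\mathcal F^\ell)$ implies $\mathbf x/\ell\in\mathcal P(\mathcal F)$. Color the elements of $R(\mathbf x)$ independently and uniformly with ℓ colors. Each color class is distributed as $R(\mathbf x/\ell)$, so it contains a member of $\mathcal F$ of expected weight at least $\kappa(\mathcal F)\,\mathbf w\cdot\mathbf x/\ell$. Take the union of these ℓ disjoint sets. ∎

**Lemma 2.2.** *Let $E_1,\dots,E_L$ be disjoint sets of size $s$, and let $R$ contain each of their elements independently with probability $\ell/L\le1$. Then*
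$$\mathbf E\big[\max_\omega|R\cap E_\omega|\big]\le\frac{\ell s}L+\sqrt{\ell s}.$$

*Proof.* Each $X_\omega=|R\cap E_\omega|$ has mean $\mu=\ell s/L$ and variance at most $\mu$. We have $\max_\omega X_\omega\le\mu+\big(\sum_\omega(X_\omega-\mu)^2\big)^{1/2}$. Take expectations and use Jensen's inequality. ∎

The following is a weak form of the theorem of Friedgut, Kalai and Naor [FKN02]. We include a short proof. For a random variable $X$ we write $\|X\|_p=\mathbf E[|X|^p]^{1/p}$.

**Lemma 2.3.** *Let $\Lambda=\sum_\omega a_\omega\chi_\omega$, where the $\chi_\omega$ are independent uniform signs and $|a_\omega|\le0.95$ for all $\omega$. Then $\big\||\Lambda|-1\big\|_2\ge1/200$.*

*Proof.* Let $\sigma=\|\Lambda\|_2$. If $|\sigma-1|\ge0.01$, the claim follows from the triangle inequality. Otherwise
$$\mathbf E[(\Lambda^2-1)^2]\ge\operatorname{Var}(\Lambda^2)=2\Big(\sigma^4-\sum_\omega a_\omega^4\Big)\ge2\sigma^2(\sigma^2-0.95^2)\ge0.15.$$
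Khintchine's inequality gives $\mathbf E[\Lambda^6]\le15\sigma^6$, so $\|\Lambda\|_6\le2\sigma$. By Cauchy–Schwarz,
$$\mathbf E[(\Lambda^2-1)^2]\le\mathbf E\big[\,\big||\Lambda|-1\big|\,(|\Lambda|+1)^3\big]\le\big\||\Lambda|-1\big\|_2\,(1+2\sigma)^3\le30\,\big\||\Lambda|-1\big\|_2 .$$
Comparing the two bounds proves the lemma. ∎

The last two results are used only in Section 4. A matching in a graph is *induced* if no other edge joins two vertices that it covers.

**Lemma 2.4.** ([FLN+02]) *There is $\beta>0$ such that, for every $L\ge16$, there is a bipartite graph on $\nu=L^{O(\log\log L)}$ vertices whose edge set is a disjoint union of $L$ induced matchings of a common size at least $\beta\nu$.*

**Lemma 2.5.** (Assignment testers, [Din07, Section 9]; see also [BGH+06, DR06]) *There is $\gamma>0$ with the following property. Let $\Phi$ be a satisfiable Boolean circuit with $\nu$ inputs. There is a CNF formula $\psi$, on these inputs and some auxiliary variables, with clauses of width $O(1)$ and size polynomial in the size of $\Phi$, such that:*

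1. *every input accepted by $\Phi$ extends to an assignment satisfying $\psi$;*
2. *if an input is at Hamming distance $\Delta$ from the set of accepted inputs, then each of its extensions violates at least a $\gamma\Delta/\nu$ fraction of the clauses.*

In [Din07] the output is a system of binary constraints over a fixed alphabet. Encoding the symbols by bits and writing each constraint as $O(1)$ clauses gives the form above.

## 3 Proof of the Bound for $k$ Matroids

We begin with a lemma on random cliques. Call a finite set $A$ of *points* **$q$-labeled** if each point has a label $P\subseteq[L]$, and the label of a uniformly random point contains each $\omega\in[L]$ independently with probability $1/q$. A **clique** is a set of points with pairwise disjoint labels. A set $S\subseteq A$ is **$\theta$-spread** if its labels are non-empty and each $\omega$ occurs in the labels of at most $\theta|S|$ of its points.

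A *random clique* $\{v_1,\dots,v_q\}$ is drawn in two steps. First put each $\omega\in[L]$ into one of the sets $P_1,\dots,P_q$, independently and uniformly. Then choose each $v_j$ independently and uniformly among the points with label $P_j$. Note that each $v_j$ is uniform in $A$.

A clique contains at most one point whose label includes a given $\omega$. In contrast, a spread set is hit twice with probability comparable to what $q$ independent points would give.

**Lemma 3.1.** *There is an absolute constant $0<c<1/2$ such that the following holds. Let $q$ be even, let $A$ be $q$-labeled, and let $S\subseteq A$ be $0.95$-spread. Suppose that $\alpha=q|S|/|A|$ satisfies $\frac1{cq}\le\alpha\le c$. Then a random clique contains at least two points of $S$ with probability at least $c\alpha^2$.*

*Proof.* The hypothesis gives $q\ge c^{-2}>4$. Let $\mu=|S|/|A|=\alpha/q$. Let $f(P)$ be the fraction of the points with label $P$ that belong to $S$. Then $\mathbf E[f(P_1)]=\mu$ and $\mathbf E[f(P_1)^2]\le\mu$. Expand $f=\sum_{T\subseteq[L]}\hat f(T)\phi_T$ in the orthonormal basis
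$$\phi_T=\prod_{\omega\in T}\phi_\omega,\qquad\phi_\omega(P)=\frac{q\,\mathbf 1[\omega\in P]-1}{\sqrt{q-1}}.$$
Thus $\hat f(\emptyset)=\mu$ and $\sum_T\hat f(T)^2\le\mu$.

Let $W=P_1\cup\dots\cup P_{q/2}$, a uniformly random subset of $[L]$, and let $\overline W$ be its complement. Let $X$ be the number of indices $j\le q/2$ with $v_j\in S$, and put $p(W)=\Pr[X\ge1\mid W]$. Given $W$, the two halves of the clique are independent, and they meet $S$ with probabilities $p(W)$ and $p(\overline W)$. No point of $S$ can occur in both halves, because its label is non-empty. So the probability we want is at least
$$\mathbf E[p(W)p(\overline W)]\ \ge\ \Big(\mathbf E\big[\min\{p(W),p(\overline W)\}\big]\Big)^2.\tag{2}$$
Define $g(W)=\mathbf E[f(P_1)\mid W]/\mu$ and $b(W)=\mathbf E\big[\binom X2\mid W\big]$. Since $\mathbf 1[X\ge1]\ge X-\binom X2$, we have
$$p(W)\ge\tfrac\alpha2\,g(W)-b(W).\tag{3}$$

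We first bound $b$. Since $\mathbf E[\phi_\omega(P_1)\phi_\omega(P_2)]=-1/(q-1)$ and the coordinates are independent,
$$\mathbf E[f(P_1)f(P_2)]=\sum_T\Big(\frac{-1}{q-1}\Big)^{|T|}\hat f(T)^2\le\mu^2+\frac\mu{(q-1)^2}.$$
Therefore
$$\mathbf E[b(W)]\le\frac{q^2}8\Big(\mu^2+\frac{4\mu}{q^2}\Big)=\frac{\alpha^2}8+\frac\alpha{2q}\le\alpha^2.\tag{4}$$

Next we study $g$, which is non-negative and has mean 1. Let $\chi_\omega(W)=2\cdot\mathbf 1[\omega\in W]-1$. Then $\mathbf E[\phi_\omega(P_1)\mid W]=\chi_\omega(W)/\sqrt{q-1}$, and so
$$g=\frac1\mu\sum_T(q-1)^{-|T|/2}\hat f(T)\prod_{\omega\in T}\chi_\omega .$$
Write $g=1+\Lambda+H$, where $\Lambda=\sum_\omega a_\omega\chi_\omega$ and $H$ collects the terms with $|T|\ge2$. We have
$$\|H\|_2^2\le\frac1{(q-1)^2\mu}\le\frac4{q\alpha}\le4c.$$
Let $\theta_\omega\le0.95$ be the fraction of points of $S$ whose label contains $\omega$. Then
$$a_\omega=1-\mathbf E[g(W)\mid\omega\notin W]=1-\frac q{q-1}(1-\theta_\omega)\in\Big[-\frac1{q-1},\,0.95\Big].$$
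Hence Lemma 2.3 applies to $\Lambda$.

Put $Y=\min\{g(W),g(\overline W)\}$ and $H'=|H(W)|+|H(\overline W)|$. Then $Y\ge0$ and $\|H'\|_2\le4\sqrt c$. Since $\Lambda(\overline W)=-\Lambda(W)$, the quantities $Y$ and $1-|\Lambda|$ differ by at most $H'$. It follows that $-H'\le1-|\Lambda|\le\min\{1,\,Y+H'\}$, and so
$$(1-|\Lambda|)^2\le Y+H'+H'^2 .$$
Taking expectations and using Lemma 2.3 gives $\mathbf E[Y]\ge200^{-2}-4\sqrt c-16c$. For small enough $c$ this is at least $c_0=10^{-5}$.

Finally, (3) and (4) give
$$\mathbf E\big[\min\{p(W),p(\overline W)\}\big]\ge\frac{c_0\alpha}2-2\alpha^2\ge\frac{c_0\alpha}4,$$
provided $c\le c_0/8$. By (2), the lemma holds if also $c\le c_0^2/16$. ∎

We now fix the parameters for Theorem 1.3. After decreasing $\varepsilon$ by at most a constant factor, we may assume that $\varepsilon\le c$ and that $1/\varepsilon$ is a power of two. Let $C$ be the least power of two with $C\ge100/c$, and set
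$$q=\frac C\varepsilon,\qquad m=\frac8\varepsilon,\qquad\nu=mq^L,\qquad s=\frac\nu q,\qquad t=\varepsilon s=8q^{L-1}.$$
All five numbers are powers of two, and $s\ge L/\varepsilon$. We say that a partition *separates* a set if no class contains two of its points.

**Lemma 3.2.** *Let $A$ be $q$-labeled with $|A|=\nu$. There is a distribution over partitions of $A$ into cliques under which each $0.9$-spread set $S$ of size $t$ is separated with probability at most $\exp(-c\varepsilon t/1024)$.*

*Proof.* Draw $r=s/256$ independent random cliques $K_1,\dots,K_r$. The $i$-th class is $K_i\setminus(K_1\cup\dots\cup K_{i-1})$. Every uncovered point forms a class by itself.

Each $K_i$ meets $S$ with probability at most $qt/\nu=\varepsilon$. So the number of cliques meeting $S$ is binomial with mean at most $t/256$. By the Chernoff bound, it is at least $t/20$ with probability at most $(20e/256)^{t/20}\le e^{-t/20}$.

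Let $G_i$ be the event that fewer than $t/20$ of $K_1,\dots,K_i$ meet $S$, and none of the first $i$ classes contains two points of $S$. Then $G_{i+1}\subseteq G_i$.

Condition on an outcome of $K_1,\dots,K_i$ in $G_i$. The set $S'$ of uncovered points of $S$ has size at least $0.95t$, so it is $0.95$-spread. Its parameter $\alpha=q|S'|/\nu$ lies in $[0.95\varepsilon,\varepsilon]$, so Lemma 3.1 applies. With probability at least $c\varepsilon^2/2$, the clique $K_{i+1}$ contains two points of $S'$, in which case $G_{i+1}$ fails. Hence
$$\Pr[G_r]\le\exp(-c\varepsilon^2r/2)=\exp(-c\varepsilon t/512).$$

Altogether, $S$ is separated with probability at most $e^{-t/20}+e^{-c\varepsilon t/512}\le2e^{-c\varepsilon t/512}$. Since $c\varepsilon t\ge8cC\ge800$, this is at most $e^{-c\varepsilon t/1024}$. ∎

The ground set will be the edge set of a bipartite graph. Let $\Gamma$ be the vector space over $\mathbb F_2$ with $m$ elements. The points are the $2\nu$ triples
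$$(z,i,u)\in\Gamma\times\{0,1\}\times\mathbb Z_q^L,$$
and the label of $(z,i,u)$ is $\{\omega:u_\omega=0\}$.

For each $\omega\in[L]$, each $z\in\Gamma$ and each $u$ with $u_\omega=0$, the group $E_\omega$ has one edge. Its *tail* is $(z,0,u)$. Its *head* is $(z,1,u')$, where $u'$ is obtained by adding 1 to every coordinate of $u$ other than $\omega$. We call $z$ the *block* of the edge. Let $N=E_1\cup\dots\cup E_L$. Each $E_\omega$ is a matching of size $s$, and
$$\text{the labels of the two ends of an edge of }E_\omega\text{ intersect in exactly }\{\omega\}.\tag{5}$$

An edge has two ends, but it can belong to only one class of a partition matroid. Each of our matroids will therefore look at one end of each edge. For a map $\sigma:\Gamma\to\{0,1\}$, define the *side*
$$A_\sigma=\{(z,\sigma(z),u):z\in\Gamma,\ u\in\mathbb Z_q^L\}.$$
It is a $q$-labeled set of $\nu$ points, and it contains exactly one end of each edge. A partition of $A_\sigma$ into cliques defines a partition matroid on $N$: two edges are in the same class when their ends in $A_\sigma$ are. By (5), every $E_\omega$ is independent in every such matroid.

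We use a list $\mathcal A$ of $3m$ sides:

- $m$ copies of the tail side, $\sigma\equiv0$;
- $m$ copies of the head side, $\sigma\equiv1$;
- the $m$ *linear* sides $\sigma(z)=\langle y,z\rangle$, one for each $y\in\Gamma$.

The linear sides create conflicts between tails and heads. Call $J\subseteq N$ a *witness* if it is a matching of exactly $t$ edges, with at most $t/2$ edges in each group and at most $t/8$ edges in each block.

**Lemma 3.3.** *Let $U$ be the set of ends of a witness $J$. Then $U\cap A$ is $0.9$-spread for at least $m/2$ entries $A$ of $\mathcal A$.*

*Proof.* For each side $A$, the set $U\cap A$ consists of $t$ points with non-empty labels. We are done if it is $0.9$-spread for the tail side or for the head side. So assume that $\omega_0$ lies in the labels of more than $0.9t$ tails of $J$, and that $\omega_1$ lies in the labels of more than $0.9t$ heads. We have $\omega_0\ne\omega_1$, since otherwise (5) would put more than $0.8t$ edges of $J$ in one group.

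Let $t_z$ be the number of edges of $J$ in block $z$. By Parseval's identity,
$$\frac1m\sum_{y\in\Gamma}\Big(\sum_z(-1)^{\langle y,z\rangle}t_z\Big)^2=\sum_zt_z^2\le\frac{t^2}8 .$$
So for at least $m/2$ vectors $y$, the inner sum has absolute value at most $t/2$. For the linear side $A$ of such a $y$, the set $U\cap A$ contains at least $t/4$ tails and at least $t/4$ heads. We claim that it is $0.9$-spread.

Suppose instead that $\omega$ lies in the labels of more than $0.9t$ points of $U\cap A$. Then more than $t/4-0.1t-0.1t=t/20$ tails have labels containing both $\omega$ and $\omega_0$. But two distinct coordinates occur together in the labels of only $\nu/q^2=t/C<t/20$ points of the tail side. Hence $\omega=\omega_0$. The same argument for heads gives $\omega=\omega_1$, a contradiction. ∎

**Proof of Theorem 1.3.** Let $D=1+\lceil(512/c)\ln(eq/\varepsilon)\rceil$, so that $D=O(\log\varepsilon^{-1})$. For each entry of $\mathcal A$ draw $D$ partitions as in Lemma 3.2, all independently.

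Let $U$ be the set of ends of some witness. By Lemmas 3.2 and 3.3, the probability that every partition separates the part of $U$ lying in its side is at most
$$\exp\Big(-\frac{c\varepsilon t}{1024}\cdot\frac{mD}2\Big)=\exp\Big(-\frac{ctD}{256}\Big)<\Big(\frac{eq}\varepsilon\Big)^{-2t}.$$
This event depends only on $U$, and there are at most $\binom{2\nu}{2t}\le(eq/\varepsilon)^{2t}$ choices of $U$. (Counting sets of ends, rather than sets of edges, is what makes $D$ independent of $L$.) By the union bound, we can fix the partitions so that no witness is independent in all $3mD$ resulting matroids.

We add one more matroid. It comes from the partition of the tail side into the cliques
$$\{(z,0,u+a\mathbf 1):a\in\mathbb Z_q\},$$
and it allows at most $q^{L-1}=t/8$ edges from each block. In total we have $3mD+1=O(\varepsilon^{-1}\log\varepsilon^{-1})$ matroids, and every group is independent in all of them.

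Now let $J$ be a common independent set. Its edges have distinct tails and distinct heads, and it has at most $t/8$ edges in each block. Suppose that $|J\setminus E_\omega|>t$ for every $\omega$. Then
$$\sum_\omega\min\{|J\cap E_\omega|,\,t/2\}\ge t.$$
Indeed, this is clear if two groups each contain more than $t/2$ edges of $J$. Otherwise the groups other than the one that meets $J$ most already contribute more than $t$.

We can therefore choose $t$ edges of $J$ with at most $t/2$ in each group. They form a witness that is independent in all the matroids, which is impossible. Hence $|J\setminus E_\omega|\le t=\varepsilon s$ for some $\omega$. ∎

**Proof of Theorem 1.1.** The lower bound was proved in Section 2. For the upper bound, let $\varepsilon=C'\log k/k$ for a large absolute constant $C'$. If $\varepsilon\ge1/2$ there is nothing to prove, since $\kappa\le1$. Otherwise apply Theorem 1.3 with $L=\lceil\ell/\varepsilon\rceil$. It uses at most $k$ matroids when $C'$ is large, and we repeat one of them to have exactly $k$. Let $\mathcal F$ be their intersection. Note that $s\ge\ell/\varepsilon^2$.

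Any union of ℓ groups belongs to $\mathcal F^\ell$. Averaging over these unions shows that the point $\mathbf x$ with all coordinates $\ell/L$ lies in $\mathcal P(\mathcal F^\ell)$. Its value under unit weights is $\ell s$.

By Theorem 1.3, a member of $\mathcal F$ inside $R(\mathbf x)$ has at most $\varepsilon s+\max_\omega|R(\mathbf x)\cap E_\omega|$ elements. A member of $\mathcal F^\ell$ inside $R(\mathbf x)$ has at most ℓ times as many. Lemma 2.2 now gives
$$\kappa(\mathcal F^\ell)\le\frac{\ell\,\big(\varepsilon s+\ell s/L+\sqrt{\ell s}\big)}{\ell s}\le3\varepsilon .\qquad∎$$

## 4 Proof of the Bound for Three Matroids

Here the groups are induced matchings of a graph. A Boolean formula tests whether the available vertices are those of a single group. We first construct the formula, using the expander replacement of [PY91] to bound the number of occurrences of each variable.

**Lemma 4.1.** *There is an absolute constant $K$ such that the following holds for $\ell\ge4$ and $L=4\ell$. There is a bipartite graph $G$ whose edge set is a disjoint union of induced matchings $E_1,\dots,E_L$ of a common size $s$, with $16\ell\le s\le\ell^{O(\log\log\ell)}$. There is also a CNF formula $\varphi$, whose variables include the vertices of $G$, such that:*

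1. *$\varphi$ has $O(s)$ variables and clauses, and each variable occurs $O(1)$ times;*
2. *for each $\omega$, the indicator vector $\mathbf a^\omega$ of the vertices covered by $E_\omega$ extends to an assignment satisfying $\varphi$;*
3. *every assignment that violates $b$ clauses differs from some $\mathbf a^\omega$ on at most $Kb$ vertices of $G$.*

*Proof.* Let $G_0$ be the graph of Lemma 2.4, with $\nu$ vertices. There is a circuit of size $O(L\nu)$ that accepts exactly the indicator vectors of the vertex sets of its $L$ matchings. Apply Lemma 2.5 to obtain a formula $\psi$ with $m$ clauses. By repeating all clauses equally often, we may assume that
$$\max\{\nu,\,16\ell/\beta\}\le m\le\ell^{O(\log\log\ell)}.$$
Let $G$ consist of $\rho=\lceil m/\nu\rceil\le2m/\nu$ disjoint copies of $G_0$, and let $E_\omega$ be the union of the copies of the $\omega$-th matching. Then $\beta m\le s\le2m$.

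Replace each variable of $\psi$ by a *cloud* of new variables, one for each of its occurrences. If the variable is a vertex of $G_0$, add its $\rho$ copies in $G$ to the cloud. On each cloud place a multigraph of bounded degree in which every set $Q$ containing at most half of the cloud has at least $|Q|$ outgoing edges. For each edge of these expanders, add two clauses expressing that its ends are equal. The resulting formula $\varphi$ has properties 1 and 2.

Take an assignment that violates $b$ clauses of $\varphi$, and give each variable of $\psi$ a majority value of its cloud. By expansion, at most $b$ variables of $\varphi$ disagree with the value given to their cloud. Each of them occurs in at most one clause inherited from $\psi$. So the majority assignment violates at most $2b$ clauses of $\psi$.

By Lemma 2.5, its restriction to the vertices of $G_0$ is within distance $2b\nu/(\gamma m)$ of an accepted input. The original assignment therefore differs from some $\mathbf a^\omega$ on at most
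$$b+\rho\cdot\frac{2b\nu}{\gamma m}\le\Big(1+\frac4\gamma\Big)b$$
vertices of $G$. ∎

We now turn $G$ and $\varphi$ into a family of triples of *nodes*. The nodes have colors 1, 2 and 3, and each triple has one node of each color. The $i$-th partition matroid groups the triples by their node of color $i$. The common independent sets are then exactly the families of disjoint triples. Let $d\ge2$ be an absolute constant larger than the number of occurrences of any variable of $\varphi$.

*Ring triples.* For each variable take a cycle on $2d$ new nodes, colored alternately 1 and 2. Give its edges the types 0 and 1 alternately. Extend each edge to a triple by a new node of color 3, called a *tip* of that type.

Each vertex of $G$ also gets a *port* in its ring. For a vertex in the left part of $G$, the port is any one tip of type 1. For a vertex in the right part, change the color of one cycle node from 1 to 3, and change the color of the tips of its two cycle edges from 3 to 1. One of these two tips has type 1, and it is the port.

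*Clause triples.* For each clause take two new nodes, of colors 1 and 2. For each literal of the clause, form a triple from these two nodes and a tip of color 3 in the ring of its variable. The type of the tip must be the value that makes the literal true. Different occurrences use different tips, and no port is used. The choice of $d$ leaves enough tips for this.

*Edge triples.* For each edge of $G$, form a triple from the ports of its two ends and a new node of color 2. We identify this triple with the edge.

Give weight 1 to the edge triples and weight $\lambda=Kd+1$ to all other triples. Put
$$B=\lambda\big(d\cdot\#\text{variables}+\#\text{clauses}\big).$$
By Lemma 4.1, $B=O(s)$.

**Lemma 4.2.** *For every $\omega$ there is a family $J_\omega$ of disjoint triples, of weight $B+s$, whose edge triples are exactly $E_\omega$. Conversely, every family $J$ of disjoint triples satisfies $w(J)\le B+\max_\omega|J\cap E_\omega|$.*

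*Proof.* Extend $\mathbf a^\omega$ to a satisfying assignment. For each variable with value $i$, take its $d$ ring triples of type $1-i$. This leaves its tips of type $i$ free. For each clause, take the triple of one true literal. The ports of the vertices covered by $E_\omega$ are still free, so we can add $E_\omega$. This gives $J_\omega$.

Now let $J$ be any family of disjoint triples. It has at most $d$ triples from each ring and at most one from each clause. Call a variable *broken* if $J$ has fewer than $d$ of its ring triples. Let $b_1$ be the number of broken variables, and let $b_2$ be the number of clauses with no triple in $J$. The ring and clause triples of $J$ have total weight at most $B-\lambda(b_1+b_2)$.

If a variable is not broken, its $d$ ring triples in $J$ all have the same type $1-i$, and we give it the value $i$. The other triples of $J$ can then use only its tips of type $i$. Give the broken variables arbitrary values.

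A clause that has a triple in $J$ and contains no broken variable is satisfied. So at most $b_2+db_1$ clauses are violated. By Lemma 4.1, the assignment differs from some $\mathbf a^\omega$ on at most $K(b_2+db_1)$ vertices of $G$.

Consider an edge triple in $J\setminus E_\omega$. Since $E_\omega$ is induced, the edge has an end $v$ that is not covered by $E_\omega$. The triple uses the port of $v$, which has type 1. So either $v$ is broken, or $v$ has value 1 and disagrees with $\mathbf a^\omega$. Distinct edge triples of $J$ use distinct ports. The number of edge triples in $J\setminus E_\omega$ is therefore at most
$$b_1+K(b_2+db_1)\le\lambda(b_1+b_2).$$
Adding up the weights gives $w(J)\le B+|J\cap E_\omega|$. ∎

**Proof of Theorem 1.2.** The ground set consists of the edge triples together with ℓ copies of every other triple. It has $O(\ell s)=\ell^{O(\log\log\ell)}$ elements. Let $\mathcal F$ be the intersection of the three partition matroids on this ground set. A member of $\mathcal F$ uses at most one copy of each triple, so the upper bound in Lemma 4.2 applies to it.

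Choose distinct indices $\omega_1,\dots,\omega_\ell\in[L]$ uniformly at random. Take the union of $J_{\omega_1},\dots,J_{\omega_\ell}$, where $J_{\omega_j}$ uses the $j$-th copies of its ring and clause triples. This is a member of $\mathcal F^\ell$ of weight $\ell(B+s)$. Let $\mathbf x\in\mathcal P(\mathcal F^\ell)$ be its expected indicator vector. Then $\mathbf w\cdot\mathbf x=\ell(B+s)$, and $x_e=\ell/L$ for every edge triple $e$.

Since $L=4\ell$ and $s\ge16\ell$, Lemma 2.2 gives $\mathbf E[\max_\omega|R(\mathbf x)\cap E_\omega|]\le s/2$. By Lemma 4.2, the heaviest member of $\mathcal F^\ell$ inside $R(\mathbf x)$ has expected weight at most $\ell(B+s/2)$. Thus
$$\kappa(\mathcal F^\ell)\le\frac{B+s/2}{B+s}.$$
Since $B=O(s)$, this is at most $1-\delta$ for an absolute constant $\delta>0$. ∎

A $c$-balanced CR scheme recovers expected weight at least $c\,\mathbf w\cdot\mathbf x$. The two theorems therefore have the following consequence.

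**Corollary 4.1.** *For every $k\ge2$ and $\ell\ge1$, there is an ℓ-fold union of an intersection of $k$ partition matroids on which every CR scheme has balance $O(\log k/k)$. For $k=3$ and every $\ell\ge4$, there is one on which every CR scheme has balance at most $1-\delta$. Both statements include offline schemes with unlimited running time.*

We do not know whether the factor $\log k$ in Theorem 1.1 can be removed. We also do not know whether the ground set in Theorem 1.2 can be made polynomial in ℓ.
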